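# Cubic Parametrization of the Stiefel Manifold: The Optimal Degree for $N\gg p$

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized left-localized Cayley transform of Kume and Yamada parametrizes an open dense subset of the Stiefel manifold $\mathrm{St}(p,N)$ by a rational map of degree $2p$. We study how far this degree can be lowered by polynomial maps followed by one scalar normalization, requiring a dense image but not injectivity. For $p\ge3$ and $N\ge2^{p^6}$, the least degree is exactly $3$. Degree $4$ suffices once $N\ge p^7$. We also show that (i) for $p\ge4$ and $N\ge2p$, the degree $2p$ is optimal among local charts with the symmetry of the Cayley transform; (ii) for every $\epsilon>0$ and all $p<N$, there is a surjective rational submersion of degree at most $C_\epsilon(1+p/N^{1-\epsilon})$.

## 1. Introduction

Let $\mathrm{St}(p,N):=\{U\in\mathbb R^{N\times p}\mid U^{\mathsf T}U=I_p\}$ be the Stiefel manifold. Its parametrizations serve to remove the constraint from the following problem, in which $p<N$.

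**Problem 1.1.** Minimize a continuous function $f:\mathbb R^{N\times p}\to\mathbb R$ over $\mathrm{St}(p,N)$.

Kume and Yamada [1] use the generalized left-localized Cayley transform (G-L²CT) $\Phi_S$, with center $S\in\mathrm O(N)$, for this purpose. Let $Q_{N,p}$ be the space of matrices $V=\begin{bmatrix}A&-B^{\mathsf T}\\B&0\end{bmatrix}$ with $A\in\mathbb R^{p\times p}$ skew-symmetric and $B\in\mathbb R^{(N-p)\times p}$. Then

$$
\Phi_S^{-1}(V)=S\begin{bmatrix}2M^{-1}-I_p\\-2BM^{-1}\end{bmatrix},\qquad M:=I_p+A+B^{\mathsf T}B, \tag{1}
$$

is a diffeomorphism from $Q_{N,p}$ onto an open dense subset of $\mathrm{St}(p,N)$ [1, Proposition 2.2, Theorem 2.3]. Denseness ensures that the unconstrained cost $f\circ\Phi_S^{-1}$ has the same infimum as Problem 1.1.

The price is the inverse $M^{-1}$, whose nonlinearity grows with $p$. We measure this nonlinearity by the degree.

**Definition 1.2 (Degree).** Let $\Psi$ map a finite-dimensional real vector space into $\mathrm{St}(p,N)$, where $p\le N$.

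- $\Psi$ has *degree at most $d$* if $\Psi=P/\sqrt q$, where the entries of $P$ are polynomials of degree at most $d$, $P^{\mathsf T}P=qI_p$, and $q>0$ everywhere.
- $\Psi$ is *rational of degree at most $d$* if, in addition, $\sqrt q$ is a polynomial.
- $\Psi$ is a *dense parametrization* if its image contains an open dense subset of $\mathrm{St}(p,N)$.

Multiplying (1) by $\det M>0$ shows that $\Phi_S^{-1}$ is rational of degree at most $2p$. This leads to the question of the present paper.

**Problem 1.3.** For $p<N$, find the least degree $d(p,N)$ of a dense parametrization of $\mathrm{St}(p,N)$.

One might expect the degree to grow with $p$, since each column must be made orthogonal to all the others. For large $N$, it does not.

**Theorem 1.4 (Optimal degree).** Let $3\le p<N$.

(a) If $N\ge12$, then $d(p,N)\ge3$.

(b) If $N\ge p^7$, then $d(p,N)\le4$.

(c) If $N\ge2^{p^6}$, then $d(p,N)=3$.

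This combines Theorems 2.3, 2.6 and 3.1. Theorem 2.7 gives a sublinear bound without any restriction on $N$. Our constructions treat some rows differently from others. Some asymmetry is unavoidable: for $p\ge4$ and $N\ge2p$, a local chart with the symmetry of (1) has degree at least $2p$ (Theorem 3.2). Unlike (1), our maps use redundant variables and are not injective.

**Remark 1.5 (Relation to earlier work).**

(a) (Known parametrizations.) Cayley maps for Stiefel manifolds are also studied in [2, 3, 4], and (1) underlies the recent method in [5]. Products of $p$ Householder reflections [2, 6] likewise give formulas of degree $2p$. We know of no earlier dense parametrization whose degree is sublinear in $p$.

(b) (Known obstructions.) Ablin and Peyré [7] observe that no retraction on the orthogonal group is polynomial. Their argument explains why Definition 1.2 needs a scalar normalization. The degree of the Stiefel manifold as a variety [8] is a different invariant.

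(c) (Borrowed tools.) We use the Clifford matrices of Hurwitz and Radon, and Atiyah's K-theoretic obstruction [9]. Both are standard in the theory of sums-of-squares formulas [10]. Extracting such formulas from quadratic maps follows the work of Wood [11] and Yiu [12] on spheres. Completing a matrix by auxiliary rows resembles block encoding [13], and the averaging in Lemma C.1 is the Pauli twirl of quantum information theory.

**Notation.** We write $[Y;Z]$ for $Y$ stacked above $Z$, and $I_{N\times p}:=[I_p;0]$. Let $\mathcal S$ be the space of traceless symmetric $p\times p$ matrices, and put

$$m:=\dim\mathcal S=(p-1)(p+2)/2,\qquad a:=mp.$$

For matrices $Y,Z$ of equal size with $p$ columns, define the symmetric, $\mathcal S$-valued pairing

$$
\langle Y,Z\rangle:=\tfrac12(Y^{\mathsf T}Z+Z^{\mathsf T}Y)-\tfrac1p\mathrm{Tr}(Y^{\mathsf T}Z)I_p .
$$

We call $Y$ *conformal* if $Y^{\mathsf T}Y$ is a scalar matrix, that is, if $\langle Y,Y\rangle=0$.

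## 2. Parametrizations of low degree

### 2.1. A quadratic map into the conformal matrices

In Sections 2.1–2.3, let $p\ge3$. The first step is to cancel the non-scalar part of any Gram matrix by $a$ auxiliary rows.

**Lemma 2.1 (Completion).** There exist $E\in\mathrm{St}(p,a)$ and a linear map $H:\mathcal S\to\mathbb R^{a\times p}$ such that, for all $X\in\mathcal S$,

$$
E^{\mathsf T}H(X)=X,\qquad \langle H(X),H(X)\rangle=0,\qquad E+H(X)\ne0. \tag{2}
$$

Consequently, the quadratic map

$$
F(B):=\bigl[E-\tfrac12H(\langle B,B\rangle);\,B\bigr] \tag{3}
$$

takes nonzero conformal values, and $F(B)=[E;B]$ when $B$ is conformal.

*Proof.* Let $D_1,\dots,D_m$ be an orthonormal basis of $\mathcal S$ for the trace inner product. The matrix $\sum_jD_j^2$ does not depend on the choice of this basis, so it commutes with $\mathrm O(p)$. Its trace is $m$, so it equals $(m/p)I_p$. Put

$$
E:=\sqrt{p/m}\,[D_1;\dots;D_m],\qquad H(X):=\sqrt{m/p}\,[\mathrm{Tr}(D_1X)I_p;\dots;\mathrm{Tr}(D_mX)I_p].
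$$

The first two identities in (2) are immediate. The third assertion holds because $E^{\mathsf T}(E+H(X))=I_p+X$ has trace $p$. Finally, $\langle F(B),F(B)\rangle=-\langle B,B\rangle+\langle B,B\rangle=0$. ∎

A reflection removes both the square root and the auxiliary block. We state this in a form that will be reused in Appendix C.

**Lemma 2.2 (Reflection).** Let $E\in\mathrm{St}(k,r)$, and let $F:\mathbb R^{(N-r)\times k}\to\mathbb R^{N\times k}$ be a polynomial map of degree at most $\delta$ with $F^{\mathsf T}F=qI_k$ and $q>0$. Suppose that $F(B)=[E;B]$ for $B\in\mathrm{St}(k,N-r)$. Then

$$\widehat F:=(2FF^{\mathsf T}/q-I_N)[E;0]$$

is a rational map into $\mathrm{St}(k,N)$ of degree at most $2\delta$, and $\widehat F(B)=[0;B]$ for $B\in\mathrm{St}(k,N-r)$.

*Proof.* The first factor is orthogonal, and $q\widehat F$ has degree at most $2\delta$. For $B\in\mathrm{St}(k,N-r)$, we have $q=2$ and $F^{\mathsf T}[E;0]=I_k$, so $\widehat F(B)=F(B)-[E;0]$. ∎

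### 2.2. Degrees four and six

To obtain a dense image, we let the auxiliary rows move. Put $s:=ap$ and assume $N\ge a(s+1)$. This holds when $N\ge p^7$, because $m\le\frac9{16}p^2$. For $v\in\mathbb R^s$ and $\hat v:=[1;v]$, define the symmetric orthogonal matrix

$$
K(v):=\mathrm{diag}\Bigl(\Bigl(\frac{2\hat v\hat v^{\mathsf T}}{\|\hat v\|^2}-I_{s+1}\Bigr)\otimes I_a,\ I_{N-a(s+1)}\Bigr).
$$

**Theorem 2.3.** Let $p\ge3$ and $N\ge p^7$, and let $F$ be given by (3), with $F^{\mathsf T}F=qI_p$.

(a) $(v,B)\mapsto K(v)F(B)/\sqrt{q(B)}$ is a dense parametrization of degree at most $4$.

(b) $(v,B)\mapsto K(v)\widehat F(B)$ is a rational map of degree at most $6$ onto all of $\mathrm{St}(p,N)$.

*Proof.* The degree bounds hold because $K$ is rational of degree at most $2$. For $U\in\mathrm{St}(p,N)$, let $U_0,\dots,U_s$ be its first $s+1$ blocks of $a$ rows. The first block of $K(v)U$ is $\sum_i\eta_iU_i$, where

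$$\eta=\frac{[1-\|v\|^2;\,2v]}{1+\|v\|^2}.$$

Every unit vector with $\eta_0\ge0$ has this form.

(a) Suppose that $U_1,\dots,U_s$ form a basis of $\mathbb R^{a\times p}$. This holds on an open dense set by Fact A.1. We can then choose a unit vector $\eta$ with $\eta_0=0$ and $\sum_i\eta_iU_i=\mu E$ for some $\mu>0$. Thus $K(v)U=[\mu E;U']$, where $U'$ is conformal. Hence $U=\mu K(v)F(U'/\mu)$.

(b) For every $U$, the $s+1$ blocks are linearly dependent. Choose $\eta$ with $\eta_0\ge0$ and $\sum_i\eta_iU_i=0$. Then $K(v)U=[0;U']$ with $U'\in\mathrm{St}(p,N-a)$, so $U=K(v)\widehat F(U')$. ∎

**Remark 2.4 (Computational complexity).** The map in (a) needs the product $B^{\mathsf T}B$, one scalar square root, and $O(Np)$ further operations. With the economical centers of [1, Section 2.2], formula (1) needs the products $B^{\mathsf T}B$ and $BM^{-1}$ and a matrix inversion.

### 2.3. Degree three

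To save one more degree, we replace $K(v)$ by a Clifford multiplication, which is affine in $v$. It acts on a number of rows divisible by a large power of two. Further auxiliary blocks compensate for the remaining rows.

In this subsection and Appendix B, put

$$r:=(m+2)a,\qquad s:=rp,\qquad n:=r2^s.$$

Since $m+2\le\frac79p^2$, we have $s\le\frac7{16}p^6$ and $n\le2^{2s}\le2^{p^6}$. With $J_1,\dots,J_s$ from Fact A.2, set

$$
\Gamma(v):=\Bigl(I_{2^s}+\sum_{i=1}^sv_iJ_i\Bigr)\otimes I_r,\qquad\text{so that}\quad\Gamma(v)^{\mathsf T}\Gamma(v)=(1+\|v\|^2)I_n. \tag{4}
$$

Divide the first $r$ rows into slots $0,\dots,m+1$ of $a$ rows each. Let $E^{(j)}$ and $H^{(j)}(X)$ be the $n\times p$ matrices with $E$ and $H(X)$, respectively, in slot $j$ and zeros elsewhere.

**Definition 2.5 (Cubic map).** Let $N\ge n$. The variables are

- $v\in\mathbb R^s$, $w\in\mathbb R^m$ and $Z_1,\dots,Z_m\in\mathcal S$;
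- $B\in\mathbb R^{n\times p}$, with its first $r$ rows equal to zero;
- $C\in\mathbb R^{(N-n)\times p}$.

Put $w_0:=1$, and define successively

$$
\begin{aligned}
Z_0&:=-\tfrac12\langle C,C\rangle-\sum_{j=1}^mw_jZ_j,\\
X_j&:=Z_j-\langle E^{(j)},\Gamma(v)B\rangle\quad(0\le j\le m),\qquad X_{m+1}:=-\tfrac12\langle B,B\rangle,\\
Y&:=B+E^{(m+1)}+\sum_{j=0}^{m+1}H^{(j)}(X_j),\qquad E_w:=\sum_{j=0}^mw_jE^{(j)},\\
P&:=[\Gamma(v)Y+E_w;\,C].
\end{aligned}
$$

**Theorem 2.6.** Let $p\ge3$ and $N\ge n$, which holds if $N\ge2^{p^6}$. Then $P$ has degree at most $3$ and takes nonzero conformal values. Its normalization $\sqrt p\,P/\|P\|_F$ is a dense parametrization of $\mathrm{St}(p,N)$.

*Proof.* See Appendix B. ∎

### 2.4. Stiefel manifolds of arbitrary size

When fewer auxiliary rows are available, the completion can be carried out in several stages.

**Theorem 2.7.** For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. For all $1\le p<N$, there is a rational map of degree at most $C_\epsilon(1+p/N^{1-\epsilon})$ from a vector space onto $\mathrm{St}(p,N)$ whose differential is surjective everywhere.

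*Proof.* See Appendix C. ∎

In particular, $d(p,N)$ is bounded in each range $N\ge p^{1+\delta}$ with fixed $\delta>0$. Also, $d(p,N)\le p^{o(1)}$ as $p\to\infty$, uniformly in $N>p$.

## 3. Lower bounds on the degree

### 3.1. Quadratic maps do not suffice

The following result assumes no symmetry and allows any number of variables.

**Theorem 3.1.** Let $3\le p<N$ and $N\ge12$. The image of any map of degree at most $2$ has empty interior in $\mathrm{St}(p,N)$.

*Proof.* See Appendix D. ∎

### 3.2. Optimality of the G-L²CT under its symmetry

The map $\Psi=\Phi_{I_N}^{-1}$ satisfies

$$
\Psi(gVg^{\mathsf T})=g\Psi(V)h^{\mathsf T}\qquad\text{for all }g=\mathrm{diag}(h,k)\in\mathrm O(p)\times\mathrm O(N-p). \tag{5}
$$

**Theorem 3.2.** Let $p\ge4$ and $N\ge2p$. Suppose that $\Psi:Q_{N,p}\to\mathrm{St}(p,N)$ has degree at most $d$, satisfies (5), and has injective differential at $0$. Then $d\ge2p$, and $\Phi_{I_N}^{-1}$ attains this bound.

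*Proof.* Restrict $\Psi=P/\sqrt q$ to $A=0$ and $B=[\mathrm{diag}(\beta);0]$, where $\beta\in\mathbb R^p$. These points are fixed by $g=\mathrm{diag}(D,D,\pm I_{N-2p})$ for every diagonal sign matrix $D$. Hence (5) forces

$$P=[\mathrm{diag}(x_1,\dots,x_p);\ \mathrm{diag}(y_1,\dots,y_p);\ 0],\qquad x_j,y_j\in\mathbb R[\beta].$$

Put $z_j^\pm:=x_j\pm iy_j$, so that $z_j^+z_j^-=q$. The rational functions $\zeta_j:=z_j^+/z_j^-=(z_j^+/\sqrt q)^2$ depend only on $\Psi$. By (5), permuting the $\beta_j$ permutes the $\zeta_j$. Changing the sign of $\beta_j$ inverts $\zeta_j$ and fixes the others.

The differential is injective, so some $\zeta_j$ is nonconstant. Thus some irreducible $\phi\in\mathbb C[\beta]$ has a nonzero vector of orders

$$\omega(\phi):=(\mathrm{ord}_\phi\zeta_1,\dots,\mathrm{ord}_\phi\zeta_p).$$

By the symmetries above, every signed permutation of $\omega(\phi)$ equals $\omega(\phi')$ for some irreducible $\phi'$. Distinct vectors come from nonproportional polynomials. Since $q=z_j^+z_j^-$, for every $j$,

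$$
\mathrm{ord}_{\phi'}q\ge|\omega_j(\phi')|,\qquad \mathrm{ord}_{\phi'}q\equiv\omega_j(\phi')\pmod2 .
$$

In particular, the entries of $\omega(\phi)$ have the same parity.

If they are odd, there are at least $2^p$ signed permutations, so $\deg q\ge2^p$. If they are even, there are at least $2p$, and each gives a factor of $q$ of multiplicity at least two. Therefore $2d\ge\deg q\ge\min(2^p,4p)=4p$. ∎

**Remark 3.3 (Role of the symmetry).** Assumption (5) cannot be dropped. For $N\ge2^{p^6}$, Sard's theorem gives a point where the map of Theorem 2.6 has surjective differential. Rotate its value to $I_{N\times p}$, and precompose with a suitable affine map on $Q_{N,p}$. The result has degree at most $3$, with the same value and differential at $0$ as $\Phi_{I_N}^{-1}$.

## 4. Optimization with low-degree parametrizations

The following standard observations (see also [14]) are the counterparts of [1, Lemmas 2.6, 3.1 and 3.4].

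**Lemma 4.1.** Let $\Psi$ be a smooth dense parametrization, and let $f$ be continuous.

(a) $\inf f\circ\Psi=\min_{\mathrm{St}(p,N)}f$.

(b) Suppose that $\mathrm D\Psi(y)$ is surjective. Then $y$ is a local minimizer of $f\circ\Psi$ if and only if $\Psi(y)$ is a local minimizer of $f$ on $\mathrm{St}(p,N)$. For differentiable $f$, the same holds for stationary points.

*Proof.* Part (a) follows from denseness and continuity. In (b), $\Psi$ is continuous and open near $y$, which gives the first claim. The second follows from the chain rule. ∎

For the map of Theorem 2.7, part (b) applies everywhere. For those of Theorems 2.3 and 2.6, it applies on an open dense set, by Sard's theorem and analyticity. Spurious stationary points may occur outside that set. We make no claim about the speed of algorithms using these maps.

## 5. Conclusion

For $p\ge3$ and $N\ge2^{p^6}$, the degree $2p$ of the G-L²CT can be lowered to $3$, and no further, while keeping a dense image. For $p\ge4$ and $N\ge2p$, it cannot be lowered at all by a local chart with the same symmetry.

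We have not optimized the thresholds on $N$. For $p^7\le N<2^{p^6}$, Theorem 1.4 leaves the two values $3$ and $4$. It also remains open whether bounded degree is possible for a diffeomorphism from a vector space onto an open dense subset.

## Appendix A. Basic facts

**Fact A.1 (Generic conditions).** For $p<N$, the manifold $\mathrm{St}(p,N)$ is connected and real analytic. Hence a polynomial that is nonzero at one of its points is nonzero on an open dense subset.

For example, let $U_0,\dots,U_{rp}$ be disjoint blocks of $r\ge p$ rows of $U$. Then $U_1,\dots,U_{rp}$ form a basis of $\mathbb R^{r\times p}$ on an open dense subset. To obtain one such $U$, take small multiples of a basis, put $U_0=[(I_p-\sum_{i\ge1}U_i^{\mathsf T}U_i)^{1/2};0]$, and set all other rows to zero.

**Fact A.2 (Clifford matrices [10]).** There are skew-symmetric, pairwise anticommuting matrices $J_1,\dots,J_s$ of order $2^s$ with $J_i^2=-I$ and $J_ie_0=e_i$. Here the standard basis is indexed from $0$.

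Indeed, take left multiplication by the generators $g_i$ of the Clifford algebra with $g_i^2=-1$, in the monomial basis beginning with $1,g_1,\dots,g_s$. These are signed permutation matrices with square $-I$, so they are skew-symmetric.

**Fact A.3 (Rotations and reflections).**

(a) For $U,U'\in\mathrm{St}(k,n)$ with $k<n$, some $g\in\mathrm{SO}(n)$ satisfies $gU=U'$ and $\mathrm{rank}(g-I)\le k+1$.

(b) If $g\in\mathrm{SO}(n)$ and $\mathrm{rank}(g-I)\le2k\le n$, then $g$ is a product of two matrices $I-2UU^{\mathsf T}$ with $U\in\mathrm{St}(k,n)$.

For (a), use at most $k$ Householder reflections, and correct the determinant if needed by a reflection fixing $U'$. For (b), write $g$ as rotations in $k$ orthogonal planes, allowing zero angles, and factor each into two reflections.

**Fact A.4 (K-theory [9], [15, Theorem 7.3]).** Let $\xi$ be the complexified tautological line bundle on $\mathbb{RP}^k$, and let $\nu:=[\xi]-1$ in complex K-theory. Then $\nu^2=-2\nu$, and $\nu$ has additive order $2^{\lfloor k/2\rfloor}$.

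The operation $\gamma_t=\sum_j\gamma^jt^j$ takes sums to products, and $\gamma_t(\nu)=1+t\nu$. For a complex bundle $\mathcal F$ of rank $r$, we have $\gamma^j([\mathcal F]-r)=0$ whenever $j>r$.

## Appendix B. Proof of Theorem 2.6

For $W\in\mathbb R^{n\times p}$, write $W_0,W_1,\dots$ for its consecutive blocks of $r$ rows. By Fact A.2, the leading $r\times r$ block of $\Gamma=\Gamma(v)$ is $I_r$, and

$$
(\Gamma^{\mathsf T}W)_0=W_0+\sum_{i=1}^sv_iW_i. \tag{6}
$$

**(I) Degree.** The matrices $Z_0$, $X_j$ and $Y$ have degree at most $2$, and $\Gamma$ is affine. Hence $\deg P\le3$.

**(II) Conformality.** By (2), $\langle Y,Y\rangle=\langle B,B\rangle+2X_{m+1}=0$. So $\Gamma Y$ is conformal by (4). Since $Y-B$ is supported in the first $r$ rows,

$$\langle E^{(j)},\Gamma Y\rangle=\langle E^{(j)},\Gamma B\rangle+X_j=Z_j\qquad(0\le j\le m).$$

The matrix $E_w$ is also conformal. Therefore

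$$\langle P,P\rangle=2\sum_{j=0}^mw_jZ_j+\langle C,C\rangle=0.$$

**(III) Nonvanishing.** If $P=0$, then $(1+\|v\|^2)Y=-\Gamma^{\mathsf T}E_w$. By (6), slot $m+1$ of the right side is zero. Slot $m+1$ of $Y$ is $E+H(X_{m+1})$, which is nonzero by (2). This is a contradiction.

**(IV) Denseness.** Write $U=[U';U'']\in\mathrm{St}(p,N)$, where $U'$ has $n$ rows, and put $L_j:=\langle E^{(j)},U'\rangle$. Assume that

1. $L_1,\dots,L_m$ form a basis of $\mathcal S$;
2. $\Lambda:v\mapsto\sum_{i=1}^sv_iU'_i$ is an isomorphism from $\mathbb R^s$ to $\mathbb R^{r\times p}$.

Condition 1 holds for the normalization of $[\sum_{j=1}^mH^{(j)}(D_j);0]$. By Fact A.1, both conditions therefore hold on an open dense set. We will choose the variables so that $P=\lambda U$ for a large $\lambda>0$.

Set $C:=\lambda U''$ and $Z_j:=\lambda L_j$ for $1\le j\le m$. By condition 1, there is a unique $w$ with

$$
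L_0+\sum_{j=1}^mw_jL_j=-\frac\lambda2\langle U'',U''\rangle. \tag{7}
$$

Definition 2.5 then gives $Z_0=\lambda L_0$. Put $W:=\lambda U'-E_w$. By (7),

$$
\langle E^{(j)},W\rangle=Z_j\quad(0\le j\le m),\qquad
\langle W,W\rangle=\lambda^2\bigl(\langle U',U'\rangle+\langle U'',U''\rangle\bigr)=0. \tag{8}
$$

The vector $w$ is affine in $\lambda$. Hence $\|\lambda^{-1}\Lambda^{-1}W_0\|\le c$ for all $\lambda\ge1$, with $c$ depending only on $U$. For large $\lambda$, the continuous map

$$
v\longmapsto\lambda^{-1}\Lambda^{-1}\bigl((1+\|v\|^2)(E^{(m+1)})_0-W_0\bigr)
$$

sends the closed ball of radius $c+1$ into itself. Let $v$ be a fixed point, given by Brouwer's theorem.

Since $W_i=\lambda U_i'$ for $i\ge1$, equations (4) and (6) show that $\Gamma^{-1}W$ and $E^{(m+1)}$ have the same first $r$ rows. We may thus set

$$B:=\Gamma^{-1}W-E^{(m+1)}.$$

By (4) and (8), $E^{(m+1)}+B$ is conformal. Its two summands occupy disjoint rows, so $\langle B,B\rangle=0$ and $X_{m+1}=0$. For $j\le m$, we have $\langle E^{(j)},\Gamma E^{(m+1)}\rangle=0$. Hence (8) gives $\langle E^{(j)},\Gamma B\rangle=Z_j$, that is, $X_j=0$.

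Consequently $Y=\Gamma^{-1}W$, and $P=[W+E_w;C]=\lambda U$. ∎

## Appendix C. Proof of Theorem 2.7

**Lemma C.1 (Completion in $L$ stages).** Let $L\ge1$, let $\kappa\ge2$ be a power of two, and put $k:=\kappa^L$ and $r:=L\kappa^2k$. There is a nowhere zero polynomial map $T$, from symmetric $k\times k$ matrices to $\mathbb R^{r\times k}$, such that

$$\deg T\le2^{L-1},\qquad T(G)^{\mathsf T}T(G)+G\in\mathbb RI_k,\qquad T(I_k)\in\mathrm{St}(k,r).$$

*Proof.* Let $\Omega_1=I_\kappa,\Omega_2,\dots,\Omega_{\kappa^2}$ be the Kronecker products of $\log_2\kappa$ factors chosen from

$$I_2,\qquad\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

They satisfy $\sum_i\Omega_i^{\mathsf T}X\Omega_i=\kappa\,\mathrm{Tr}(X)I_\kappa$. This is a direct check for $\kappa=2$, and extends by tensor products.

Let $\Omega_{\ell,i}$ act as $\Omega_i$ on the $\ell$th factor of $\mathbb R^k=(\mathbb R^\kappa)^{\otimes L}$. Define

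$$
G_0:=G,\qquad G_\ell:=\tfrac14\sum_i\Omega_{\ell,i}^{\mathsf T}(I+G_{\ell-1})^2\Omega_{\ell,i}.
$$

By induction, $G_\ell$ is symmetric, has degree at most $2^\ell$, and has the form $I_{\kappa^\ell}\otimes G'_\ell$. Thus $G_L$ is scalar. Moreover,

$$
G_\ell-G_{\ell-1}=\tfrac14(I-G_{\ell-1})^2+\tfrac14\sum_{i\ge2}\Omega_{\ell,i}^{\mathsf T}(I+G_{\ell-1})^2\Omega_{\ell,i}.
$$

Stack the blocks $\frac12(I-G_{\ell-1})$ and $\frac12(I+G_{\ell-1})\Omega_{\ell,i}$, for $1\le\ell\le L$ and $i\ge2$, to form $T_0(G)$. Then $T_0^{\mathsf T}T_0=G_L-G$. Also $T_0(G)\ne0$, since $I-G$ and $I+G$ cannot both vanish.

In particular, $T_0(0)^{\mathsf T}T_0(0)=c^2I_k$ for some $c>0$. The map $T(G):=c^{-1}T_0(c^2(G-I_k))$ has the required properties. ∎

**(I) Reflections.** Fix $L$ with $2/(L+2)\le\epsilon$, and first assume $N\ge3L2^{L+2}$. Take the largest power of two $\kappa$ for which $3r=3L\kappa^{L+2}\le N$. Then $k\ge c_LN^{1-\epsilon}$ for a constant $c_L>0$.

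Apply Lemma 2.2 to $F(B):=[T(B^{\mathsf T}B);B]$. The map $I-2\widehat F\widehat F^{\mathsf T}$ into $\mathrm O(N)$ is rational of degree at most $2^{L+2}$. Its values include every $I-2UU^{\mathsf T}$ with $U\in\mathrm{St}(k,N)$ vanishing on the first $r$ rows. After a permutation, the same holds for any prescribed $r$ rows.

**(II) Rotations of small rank.** Partition the rows into $R_1,R_2,R_3$ with $|R_1|=|R_3|=r$. Then $|R_2|\ge r\ge4k$. Let $g\in\mathrm{SO}(N)$ satisfy $\mathrm{rank}(g-I)\le k$.

Project the range of $g-I$ to the coordinates $R_1\cup R_2$. By Fact A.3(a), a rotation $h$ of these coordinates, with $\mathrm{rank}(h-I)\le2k$, sends this projection into $\mathbb R^{R_2}$. Then $hgh^{\mathsf T}$ fixes $\mathbb R^{R_1}$ pointwise.

Apply Fact A.3(b) to the three factors of $g=h^{\mathsf T}(hgh^{\mathsf T})h$. This writes $g$ as a product of six reflections from (I), whose frames vanish on $R_3,R_3,R_1,R_1,R_3,R_3$, respectively. Thus one rational map of degree at most $6\cdot2^{L+2}$ attains every such $g$.

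**(III) Transitivity.** Any two points of $\mathrm{St}(p,N)$ are related by a rotation $g$ with $\mathrm{rank}(g-I)\le p+1$. Since $k$ is even, grouping its rotation planes factors $g$ into $\lceil(p+1)/k\rceil$ rotations as in (II). We obtain a rational map $\mathcal G$ into $\mathrm O(N)$ whose values can carry any frame to any other. Its degree is at most

$$d_0:=6\cdot2^{L+2}\lceil(p+1)/k\rceil.$$

For $N<3L2^{L+2}$, use instead $\mathcal G(V):=((I-V)(I+V)^{-1})^2$ on skew-symmetric matrices, with $d_0:=2N$. This is onto $\mathrm{SO}(N)$, because every rotation has a square root in $\mathrm{SO}(N)$ without eigenvalue $-1$. In both cases, $d_0\le C'_\epsilon(1+p/N^{1-\epsilon})$.

**(IV) Surjective differential.** The map $\Psi_0(y):=\mathcal G(y)I_{N\times p}$ is onto. By Sard's theorem, it is a submersion on some ball with center $y_0$ and radius $\delta>0$. Put

$$
\theta(x):=(x_1^2x_2+x_1-1)^2+x_1^2,\qquad \chi(z,x):=y_0+\frac{\delta z}{1+\|z\|^2+\theta(x)}.
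$$

The polynomial $\theta$ has no critical point. Indeed, if $x_1=0$, then $\partial_1\theta=-2$. If $x_1\ne0$ and $\partial_2\theta=0$, then $\partial_1\theta=2x_1$.

The map $\chi$ takes values in the chosen ball. It is a submersion at $z=0$. For $z\ne0$, varying $z$ gives all directions orthogonal to $z$, and varying $x$ gives the direction $z$. So $\chi$ is a submersion everywhere.

Therefore $(y,z,x)\mapsto\mathcal G(y)\Psi_0(\chi(z,x))$ is a submersion. It is onto by (III), and it is rational of degree at most $d_0+6d_0$. ∎

## Appendix D. Proof of Theorem 3.1

Suppose that $\Psi=P/\sqrt q$ has degree at most $2$ and that its image has nonempty interior. By Sard's theorem, its differential is surjective somewhere. Keeping the first three columns is a submersion onto $\mathrm{St}(3,N)$, so we may assume $p=3$. Put $n:=N-3$ and $P_0:=I_{N\times3}$.

**(I) Normal form.** After a translation, a rotation and a scaling, we may assume that $P(0)=P_0$ and that $\mathrm D\Psi(0)$ is surjective. Every $[0;B]$ with $B\in\mathbb R^{n\times3}$ is tangent at $P_0$. Hence there is a linear map $B\mapsto y(B)$ with

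$$P(y(B))=(1+\ell(B))P_0+[0;B]+P_2(B),$$

where $\ell$ is linear and $P_2$ is homogeneous quadratic.

The homogenization $t^2P(y(B)/t)$ is a polynomial in $(t,B)$ with conformal values. Substituting $t-\ell(B)/2$ for $t$ shows that

$$t^2P_0+t[0;B]+R(B)$$

is conformal for all $t$ and $B$, with $R$ homogeneous quadratic. Write $R=[X;C]$, where $X$ has three rows. Comparing the coefficients of $t^2$, $t$ and $1$ gives

$$
2\langle I_3,X(B)\rangle+\langle B,B\rangle=0,\qquad\langle B,C(B)\rangle=0,\qquad\langle R(B),R(B)\rangle=0. \tag{9}
$$

**(II) Directions of rank one.** Fix $0\ne b\in\mathbb R^n$. By the second identity in (9), the diagonal entries of $B^{\mathsf T}C(B)$ are equal. For $B=[b\ \ tz\ \ 0]$, the third is zero, so $t\,z^{\mathsf T}C(B)e_2=0$. Divide by $t$ and let $t\to0$. Since $z\in\mathbb R^n$ is arbitrary, $C(be_1^{\mathsf T})e_2=0$. Likewise, $C(be_1^{\mathsf T})e_3=0$.

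By the first identity in (9), there are $\sigma,\tau\in\mathbb R$ and $c\in\mathbb R^2$ with

$$
X(be_1^{\mathsf T})=\begin{bmatrix}\sigma-\frac12\|b\|^2&-c^{\mathsf T}\\c&\sigma I_2+\tau J\end{bmatrix},\qquad J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$

The last two columns of $R(be_1^{\mathsf T})$ thus have Gram matrix $cc^{\mathsf T}+(\sigma^2+\tau^2)I_2$. Conformality forces $c=0$.

If $\sigma=\tau=0$, these two columns vanish, and conformality forces the first column to vanish too. This contradicts $b\ne0$. With $u:=e_2+ie_3\in\mathbb C^3$, we conclude that

$$
R(be_1^{\mathsf T})u=\mu(b)P_0u,\qquad\mu(b):=\sigma+i\tau\ne0. \tag{10}
$$

**(III) A sums-of-squares formula.** Since $R$ is homogeneous quadratic, (10) gives

$$
R(be_1^{\mathsf T}+tze_2^{\mathsf T})u=\mu(b)P_0u+t\,\Theta(b)z+t^2R(ze_2^{\mathsf T})u, \tag{11}
$$

where $\Theta(b)\in\mathbb C^{N\times n}$ is real linear in $b$. Transposes below do not include complex conjugation.

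Since $u^{\mathsf T}u=0$ and $R$ is conformal, the squares of the entries of (11) sum to zero. The coefficient of $t^2$ gives

$$z^{\mathsf T}\Theta(b)^{\mathsf T}\Theta(b)z+2\mu(b)\,u^{\mathsf T}X(ze_2^{\mathsf T})u=0.$$

The first identity in (9) gives $2u^{\mathsf T}X(ze_2^{\mathsf T})u=-z^{\mathsf T}z$. Hence

$$\Theta(b)^{\mathsf T}\Theta(b)=\mu(b)I_n.$$

In particular, $\Theta(b):\mathbb C^n\to\mathbb C^N$ is injective for every real $b\ne0$.

**(IV) The obstruction.** On $\mathbb{RP}^{n-1}$, the rule $b\otimes z\mapsto\Theta(b)z$ embeds $\xi^{\oplus n}$ in the trivial bundle of rank $N$. Tensor with $\xi$, whose square is trivial. We obtain $N\nu=[\mathcal F]-3$ for a bundle $\mathcal F$ of rank $3$. By Fact A.4,

$$0=\gamma^4(N\nu)=\binom N4\nu^4=-8\binom N4\nu .$$

Thus $2^{\lfloor(N-4)/2\rfloor}$ divides $8\binom N4=N(N-1)(N-2)(N-3)/3$.

Put $j:=\lfloor N/4\rfloor\ge3$, and let $2^e$ be the largest power of two dividing $j$. The even factors among these four consecutive integers are $4j$ and one number congruent to $2$ modulo $4$. The divisibility therefore implies

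$$2j-2\le3+e.$$

This fails for $j=3$, where $e=0$. It also fails for $j\ge4$, where $e\le j-2$. This contradiction proves the theorem. ∎
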